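# Exact tail exponents in the law of the iterated logarithm for mixed Lebesgue and general Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q(u)$ be the tail of $\sup_n\|S_n\|/(\sqrt n\,v(n))$, where $S_n$ are sums of centered i.i.d. random vectors and $v$ is a regular norming such as $(\log\log n)^r$, $r\ge1/2$.

Suppose first that the summands are bounded or have Weibull tails of order greater than 2. In ordinary and mixed Lebesgue spaces with exponents in $[2,\infty)$ we determine $Q(u)$, as $u\to\infty$, up to a power of $u$. For the classical norming,
$$-\log Q(u)=\frac{u^2}{2\tau^2}\big(\log\log u+\log2+o(1)\big),$$
where $\tau$ is the weak sub-Gaussian constant of a summand. This expansion holds in every separable Banach space, provided that the supremum is almost surely finite. Examples show that neither the power of $u$ nor the larger remainder in general spaces can be essentially improved.

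For Weibull tails of order at most 2, under the same proviso, $Q(u)\sim\mathbf P(\|S_1\|>u)$.

## 1. Notation and statement of the problem

**1.** Let $B$ be a real separable Banach space. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. vectors in $B$, not almost surely zero, with $\mathbf E\|\xi\|^2<\infty$ and $\mathbf E\xi=0$. Put
$$S_n=\sum_{j\le n}\xi_j,\qquad S_n^*=\max_{j\le n}\|S_j\|,\qquad m_n=\mathbf E\|S_n\|.$$
For an increasing function $v$ with $v(1)=1$, let $a(s)=\sqrt s\,v(s)$ and
$$Q(u)=\mathbf P\Big(\sup_n\frac{\|S_n\|}{a(n)}>u\Big),\qquad T(u)=-\log\mathbf P(\|\xi\|>u).$$
The term $n=1$ gives $Q\ge e^{-T}$. We write $Q_r$ for $Q$ when
$$v(s)=v_r(s)=[\log\log(s+e^e-1)]^r,\qquad r\ge1/2.$$

Ostrovsky and Sirota [1] looked for sufficient conditions for a bound
$$Q(u)\le\exp(-Cu^{\beta_1}\log^{\beta_2}u),\qquad C,\beta_1>0.\tag{1.1}$$

**We aim to find the actual size of $Q(u)$ for large $u$ and, for $v=v_r$, to decide exactly when (1.1) holds.**

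**2.** The main theorem of [1], Theorem 2.1, bounds $Q$ in $L_p$, $p\ge2$, by a series of moment estimates. From it the authors derive
$$Q_{1+1/\beta}(u)\le e^{-Cu^{\beta/(\beta+1)}}\ \text{ if }T(u)\ge u^\beta,\qquad Q_1(u)\le e^{-Cu}\ \text{ if $\xi$ is bounded}.\tag{1.2}$$
They also quote from [2] the lower bound $Q_{1/2}(u)\ge\exp(-Cu^2\log\log u)$, with an unspecified constant.

Spaces of continuous functions are treated in [2], and real martingales in [3]. Exponential integrability of the supremum goes back to Kuelbs [4]; for the law of the iterated logarithm (LIL) in Banach spaces see [5]. Explicit time-uniform bounds were obtained by Howard, Ramdas, McAuliffe and Sekhon [6], and in smooth spaces by Martinez-Taboada and Ramdas [7]. The latter bounds are expressed through norms of the summands, whereas the exact exponent turns out to depend on their one-dimensional projections. We know of no earlier determination of this exponent in Banach spaces, or of an estimate for $Q$ that is exact up to a power of $u$.

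Several ideas are borrowed.

- Supermartingales built from a smooth norm come from Pinelis [8]. Lemma 2.1 uses a different function of the norm.
- The martingale decomposition of $\|S_n\|$ is Yurinskii's [9]. Lemma 4.1 adapts Marchina's refinement of it [10] to unbounded summands.
- The lower bound uses the Cramér–Lundberg change of measure.
- The sub-Gaussian constant plays a similar role for standardized increments of a real random walk; see Kabluchko and Wang [11].

**3. Normings and gauges.** Let $\mathcal L$ consist of the positive monotone $C^1$ functions $\ell$ on $[1,\infty)$ with $s|\ell'(s)|/\ell(s)\le C/\log(es)$. Integration gives
$$\Big|\log\frac{\ell(t)}{\ell(s)}\Big|\le C\log\frac{\log(et)}{\log(es)},\qquad1\le s\le t.\tag{1.3}$$
*Throughout the paper we assume:*

**(V)** $v\in\mathcal L$ is strictly increasing and $v(1)=1$. On some half-line, $a$ is concave and $v/v_{1/2}$ is nondecreasing.

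This covers all $v_r$ with $r\ge1/2$, and all positive powers of $\log(es)$.

A *gauge* is a function equal to $u^\beta\ell(u)$ for large $u$, with $\beta>0$ and $\ell\in\mathcal L$. The function $Cu^{\beta_1}\log^{\beta_2}u$ is one. The critical gauge, and the size of $T$ relative to it, are
$$H=H(u)=u^2v^2(u^2),\qquad\kappa=\liminf_{u\to\infty}\frac{T(u)}{H(u)}\in[0,\infty].$$

In general spaces we use the condition

**(M)** $m_n=O(a(n))$.

It is necessary for $Q(u)\to0$. Indeed, the medians of $\|S_n\|$ are then $O(a(n))$, and $\operatorname{Var}\|S_n\|=O(n)$ by (2.8) below.

**4. Weak characteristics.** For $f\in B^*$ and $\lambda\ge0$ put
$$\phi_f(\lambda)=\log\mathbf Ee^{\lambda f(\xi)},\qquad\phi(\lambda)=\sup_{\|f\|\le1}\phi_f(\lambda),$$
$$\sigma^2=\sup_{\|f\|\le1}\mathbf Ef(\xi)^2,\qquad\tau^2=\sup_{\lambda>0}\frac{2\phi(\lambda)}{\lambda^2}.$$
When $\kappa>0$, define
$$G_u(\lambda)=\sup_{s\ge1}\,[\lambda u\,a(s)-s\phi(\lambda)],\qquad R(u)=\inf_{0<\lambda\le\log u}G_u(\lambda).\tag{1.4}$$

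**5. Smooth spaces.** The space $B$ is *2-smooth*, with constant $D\ge1$, if
$$\|z+y\|^2+\|z-y\|^2\le2\|z\|^2+2D^2\|y\|^2.$$
For $L_p$, $2\le p<\infty$, one can take $D^2=p-1$ [8, Proposition 2.1].

Let $\|f\|\le1$ and $f(z)=\|z\|$. The function $t\mapsto\|z+ty\|^2-D^2t^2\|y\|^2$ is concave. It dominates $(\|z\|+tf(y))^2-D^2t^2\|y\|^2$, with equality at $t=0$. Its tangent at zero therefore gives
$$\|z+y\|^2\le\|z\|^2+2\|z\|f(y)+D^2\|y\|^2.\tag{1.5}$$
In particular $\mathbf E\|S_n\|^2\le D^2n\,\mathbf E\|\xi\|^2$, so (M) is automatic in such spaces.

**6. Two quoted inequalities.** Write $|Y|_t=(\mathbf E|Y|^t)^{1/t}$.

*Latała* [12, Corollary 2]. For i.i.d. symmetric real variables $X_i$ and $t\ge2$, with a universal constant $C$,
$$\Big|\sum_{i\le n}X_i\Big|_t\le C\sup\Big\{\frac ts\Big(\frac nt\Big)^{1/s}|X_1|_s:\ \max(2,t/n)\le s\le t\Big\}.\tag{1.6}$$

*Lorden* [13, Theorem 1]. For a real random walk with step $Y$, $\mathbf EY>0$, the mean overshoot at the first passage above any nonnegative level is at most $\mathbf E(Y^+)^2/\mathbf EY$.

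Below, $c$ and $C$ are positive constants. They may depend on $B$, $v$, the law of $\xi$ and fixed parameters, but not on $u$ or $n$. Except in Theorem 3.1, estimates involving $u$ are asserted for all sufficiently large $u$.

## 2. Main result: exact tails for the LIL in ordinary Lebesgue–Riesz spaces

**Theorem 2.1 (main result).** *Let $B=L_p$ with $2\le p<\infty$, or any separable 2-smooth space. Assume (V) and $\kappa>0$. Then $0<\tau<\infty$ and*
$$R(u)=\frac{u^2v^2(u^2)}{2\tau^2}\Big(1+O\Big(\frac{\log\log u}{\log u}\Big)\Big).\tag{2.1}$$
*For every finite $\kappa'<v^2(2)\kappa$ and all large $u$,*
$$\max\{e^{-T(u)},\,ce^{-R(u)}\}\le Q(u)\le e^{-T(u)}+u^Ce^{-R(u)}+e^{-\kappa'H(u)}.\tag{2.2}$$
*If either $\kappa\ge1/(2\tau^2)$ or $T/H\to\kappa$, then*
$$-\log Q(u)=\min\{T(u),R(u)\}+O(\log u).\tag{2.3}$$
*In particular, if $\kappa>1/(2\tau^2)$, as it is for every bounded $\xi$, then*
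$$c\,e^{-R(u)}\le Q(u)\le u^Ce^{-R(u)}.\tag{2.4}$$

For heavier tails the first summand dominates, and smoothness is not needed.

**Theorem 2.2.** *Let $B$ be any separable Banach space, and assume (V) and (M). Let $\psi(u)=u^\beta\ell(u)$ be a gauge with $\psi=o(H)$.*

*(i) If $T\ge\psi$ eventually, then for every $\rho<v^\beta(2)$ and all large $u$,*
$$0\le Q(u)-\mathbf P(\|\xi\|>u)\le e^{-\rho\psi(u)}.$$

*(ii) If $T\sim\psi$, then $Q(u)\sim\mathbf P(\|\xi\|>u)$.*

**Proof of Theorems 2.1 and 2.2.** Steps 2, 3 and 5 are valid in every separable Banach space.

**Step 1. Lemma 2.1.** *Let $B$ be 2-smooth. Suppose that $\lambda,d>0$ and $\zeta\ge0$ satisfy*
$$\phi(\lambda)\le\zeta,\qquad\log\mathbf E\exp\frac{\lambda^2D^2\|\xi\|^2}{2d}\le\zeta.$$
*Then for all $n$ and all $x>0$,*
$$\mathbf P(S_n^*\ge x)\le(1+\lambda x/d)^d\,e^{-\lambda x+n\zeta}.$$

*Proof.* Put $h(r)=\lambda r-d\log(1+\lambda r/d)$ and $\theta=d/(d+\lambda r)\in(0,1]$. Then
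$$h'(r)=(1-\theta)\lambda=2r\cdot\frac{\theta\lambda^2}{2d}.$$
So $t\mapsto h(\sqrt t)$ is increasing and concave, with derivative $\theta\lambda^2/(2d)$ at $t=r^2$. By (1.5), with $r=\|z\|$,
$$h(\|z+\xi\|)-h(\|z\|)\le(1-\theta)\,\lambda f(\xi)+\theta\,\frac{\lambda^2D^2\|\xi\|^2}{2d}.$$
Convexity of the exponential gives $\mathbf Ee^{h(\|z+\xi\|)}\le e^{h(\|z\|)+\zeta}$. Hence $\exp(h(\|S_n\|)-n\zeta)$ is a positive supermartingale starting from 1. Its maximal inequality proves the lemma. ∎

**Step 2. Lemma 2.2.** *Let $\kappa>0$. Then $0<\tau<\infty$ and (2.1) holds. For fixed $\eta>0$ and large $u$, the infimum in (1.4) may be restricted to those $\lambda$ with $2\phi(\lambda)/\lambda^2>\tau^2-\eta$. In particular, it may be restricted to a fixed interval $(0,\Lambda]$.*

*Proof.* Since $T(u)/u^2\to\infty$, we have $\mathbf Ee^{t\|\xi\|^2}<\infty$ for every $t>0$. The inequality $\lambda\|\xi\|\le\lambda^2/(4t)+t\|\xi\|^2$ shows that the convex function $\phi$ is finite, and is $o(\lambda^2)$ at infinity. Taylor's formula, uniformly in $f$, gives $\phi(\lambda)=\sigma^2\lambda^2/2+O(\lambda^3)$ at zero.

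Thus $2\phi(\lambda)/\lambda^2$ extends to a positive continuous function on $[0,\infty)$ that vanishes at infinity. Therefore $0<\tau<\infty$, and
$$\phi(\lambda)\ge c\lambda^2\quad\text{on each bounded interval.}\tag{2.5}$$

Let $0<\lambda\le\log u$ and put $s_0=(\lambda u/(2\phi(\lambda)))^2$. Then $s_0\ge u^2/(\tau^4\log^2u)$. Taking $s=s_0v^2(s_0)\ge s_0$ in (1.4), and then using (1.3), we obtain
$$G_u(\lambda)\ge\frac{\lambda^2u^2v^2(s_0)}{4\phi(\lambda)}\ge\frac{\lambda^2H}{4\phi(\lambda)}\Big(1-C\frac{\log\log u}{\log u}\Big).\tag{2.6}$$
This is the lower half of (2.1).

For the upper half, take a fixed $\lambda>0$ at which $2\phi(\lambda)/\lambda^2=\tau^2$, if there is one. Otherwise $\tau=\sigma$, and we take $\lambda=1/\log u$. In both cases
$$2\phi(\lambda)/\lambda^2=\tau^2-O(1/\log u),\qquad\lambda/\phi(\lambda)=O(\log u).$$
The bracket in (1.4) is negative unless $\sqrt s/v(s)\le Cu\log u$. By (1.3) this forces $s\le s_1:=u^2\log^Cu$. For such $s$ the bracket is at most
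$$\lambda u\sqrt s\,v(s_1)-s\phi(\lambda)\le\frac{\lambda^2u^2v^2(s_1)}{4\phi(\lambda)}.$$
Another use of (1.3) proves (2.1). The remaining assertions follow by comparing (2.1) with (2.6). ∎

**Step 3. Lemma 2.3.** *If $\kappa>0$, then $Q(u)\ge ce^{-R(u)}$.*

*Proof.* Fix $\lambda\in(0,\Lambda]$ and $\|f\|\le1$ with $\phi_f(\lambda)\ge\phi(\lambda)/2$. Put
$$W_n=\lambda f(S_n)-n\phi_f(\lambda),\qquad G^f=\sup_{s\ge1}\,[\lambda ua(s)-s\phi_f(\lambda)]\ge R(u)>0,$$
and let $\nu=\inf\{n:W_n>G^f\}$. If $\nu<\infty$, then $f(S_\nu)>ua(\nu)$.

Under a new measure $\tilde{\mathbf P}$, let the summands be i.i.d. with density $e^{\lambda f(\cdot)-\phi_f(\lambda)}$ relative to their original law. Convexity and (2.5) give $\phi_f'(\lambda)\ge\phi_f(\lambda)/\lambda\ge c\lambda$. Since $\phi_f(\mu)\le\tau^2\mu^2/2$,
$$\tilde{\mathbf E}W_1=\lambda\phi_f'(\lambda)-\phi_f(\lambda)=\sup_{\mu\ge0}\,[\mu\phi_f'(\lambda)-\phi_f(\mu)]\ge\frac{\phi_f'(\lambda)^2}{2\tau^2}\ge c\lambda^2.$$
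Also $\tilde{\mathbf E}(W_1^+)^2\le\lambda^2\,\mathbf E\big[\|\xi\|^2e^{\Lambda\|\xi\|}\big]$.

So $\nu$ is $\tilde{\mathbf P}$-a.s. finite, and Lorden's inequality gives $\tilde{\mathbf E}W_\nu\le G^f+C$, uniformly in $\lambda,f,u$. By the change of measure and Jensen's inequality,
$$Q(u)\ge\mathbf P(\nu<\infty)=\tilde{\mathbf E}e^{-W_\nu}\ge e^{-G^f-C}.$$
The function $z\mapsto\sup_s[\lambda ua(s)-sz]$ is finite and convex on $(0,\infty)$, hence continuous. Let $\phi_f(\lambda)\to\phi(\lambda)$, and then optimize over $\lambda$. ∎

**Step 4. Lemma 2.4 (late times).** *Let $B$ be 2-smooth, $\kappa>0$ and $\varepsilon>0$. Then*
$$\mathbf P\Big(\sup_{n\ge\varepsilon H}\frac{\|S_n\|}{a(n)}>u\Big)\le u^Ce^{-R(u)}.$$

*Proof.* **A. Choice of $\lambda$.** We have $sa'(s)/a(s)\to1/2$. Hence $0<a'(s)\le2a(s)/(3s)$ for large $s$. For large $s$ the tangent to $a$ at $s$ also lies above $a$ on all of $[1,\infty)$. This is clear on the half-line of concavity, and to the left of that half-line the tangent is at least $a(s)/3\to\infty$.

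Let $s\ge\varepsilon H$, so that $s\ge u^2$. Put
$$x=ua(s),\qquad y=\frac{v^2(s)}{v^2(u^2)}\ge1,\qquad\bar\lambda=\frac{3x}{\tau^2s}.$$
Then $x^2/s=Hy$. Since $a(s)/s$ eventually decreases and $v(\varepsilon H)\sim v(u^2)$, the number $\bar\lambda$ is bounded by a constant $\Lambda_\varepsilon$.

Let $\lambda$ maximize $J(\mu)=\mu x-s\phi(\mu)$ on $[0,\bar\lambda]$. We claim that
$$J(\lambda)\ge\max\{R(u),\,Hy/(2\tau^2)\}.$$
The choice $\mu=\bar\lambda/3$ gives the second bound. For the first there are two cases.

- If $\phi(\bar\lambda)/\bar\lambda\le ua'(s)$, then $J(\bar\lambda)\ge\bar\lambda x/3=Hy/\tau^2\ge R(u)$.
- Otherwise, by continuity, some $\mu\in(0,\bar\lambda)$ satisfies $\phi(\mu)/\mu=ua'(s)$. By the tangent property, the supremum defining $G_u(\mu)$ is attained at $s$. Hence $J(\mu)=G_u(\mu)\ge R(u)$.

**B. One block.** For $k\ge0$ put $s_k=\varepsilon H(1+1/H)^k$ and $n_k=\lfloor s_{k+1}\rfloor$. Let $x_k,y_k,\lambda_k$ correspond to $s=s_k$. The probability in the lemma is at most $\sum_kP_k$, where $P_k=\mathbf P(S_{n_k}^*>x_k)$.

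Since $s_k\phi(\lambda_k)\le\lambda_kx_k\le3Hy_k/\tau^2$, we have
$$n_k\phi(\lambda_k)\le s_k\phi(\lambda_k)+3y_k/\tau^2.$$
By Jensen's inequality, $\log\mathbf Ee^{t\|\xi\|^2}\le Ct$ for $0\le t\le1$. In view of (2.5), a single large $d$ makes Lemma 2.1 applicable with $\zeta=\phi(\lambda)$ for all $\lambda\le\Lambda_\varepsilon$. Moreover $d\log(1+\lambda_kx_k/d)\le Cy_k\log u$. Thus, with $\Delta=C\log u$,
$$\log P_k\le-\max\{R(u),\,Hy_k/(2\tau^2)\}+y_k\Delta.\tag{2.7}$$

**C. Summation.** Here we use only that $0\le\Delta=o(H)$. By (V) and the definition of $s_k$,
$$y_k\ge v_{1/2}^2(s_k)/v_{1/2}^2(u^2),\qquad\log s_k\ge1+k/(2H).$$
If $y_k\le4$, then $\log s_k\le C\log^4u$. So there are at most $CH\log^4u$ such indices, and each has $P_k\le e^{-R(u)+4\Delta}$. If $y_k>4$, then
$$\log P_k\le-\frac{Hy_k}{3\tau^2}\le-\frac H{\tau^2}-\frac{u^2v^2(s_k)}{12\tau^2}\le-R(u)-2\log\log s_k.$$
Finally, $\sum_k(\log s_k)^{-2}\le CH$. Altogether $\sum_kP_k\le u^3e^{-R(u)+4\Delta}$. ∎

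**Step 5. Lemma 2.5 (early times).** *Assume (M). Let $T\ge\psi$ eventually, where $\psi(u)=u^\beta\ell(u)$ is a gauge, and put $A=v^\beta(2)>1$.*

*(i) If $\psi=o(H)$, then*
$$\mathbf P\Big(\sup_{n\ge2}\frac{\|S_n\|}{a(n)}>u\Big)\le e^{-(A-o(1))\psi(u)}.$$

*(ii) If $\psi=\kappa_1H$ with $\kappa_1>0$, the same bound holds for the supremum over $2\le n\le\varepsilon H$, for some $\varepsilon>0$.*

*Proof.* In both cases $\beta\le2$.

**A. Moments of one summand.** Put $\gamma(s)=(s/\ell(s))^{1/\beta}$ and $w(s)=\gamma(s)/\sqrt s$. By (1.3), $\psi(\gamma(s))\asymp s$ for large $s$, and $\gamma(t)\asymp u$ when $t\asymp\psi(u)$. Also $\psi(yx)\ge y^{\beta/2}\psi(x)$ for $y\ge1$ and large $x$. So for large $s$ and all $y\ge1$,
$$\mathbf P(\|\xi\|>y\gamma(s))\le\exp(-csy^{\beta/2})\le(C/y^2)^s.$$
Integration gives $(\mathbf E\|\xi\|^s)^{1/s}\le C\sqrt s\,w(s)$. After enlarging $C$, this holds for all $s\ge2$.

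**B. Moments of sums.** Put
$$F_j(z)=\mathbf E\|z+S_j\|,\qquad Z_i=F_{n-i}(S_i).$$
Then $(Z_i)$ is a martingale with $Z_0=m_n$ and $Z_n=\|S_n\|$. Given the past, its $i$-th increment has the form $g(\xi_i)-\mathbf Eg(\xi)$ with $g$ 1-Lipschitz.

Let $X=\epsilon\|\xi-\xi'\|$, where $\xi'$ is an independent copy of $\xi$ and $\epsilon$ is an independent random sign. For convex $\Phi$, Jensen's inequality and symmetry give
$$\mathbf E\Phi(g(\xi)-\mathbf Eg(\xi))\le\mathbf E\Phi(\epsilon|g(\xi)-g(\xi')|)\le\mathbf E\Phi(X).$$
Replace the increments, from last to first, by independent copies $X_i$ of $X$. This yields
$$\big|\,\|S_n\|-m_n\big|_t\le|X_1+\dots+X_n|_t,\qquad t\ge2.\tag{2.8}$$
No tail assumption was used for (2.8). Now Doob's inequality, (1.6) and part A give
$$|S_n^*|_t\le2m_n+C\sqrt{nt}\,\omega,\qquad\omega=\sup_{\max(2,t/n)\le s\le t}\Big(\frac t{ns}\Big)^{1/2-1/s}w(s).\tag{2.9}$$
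The factor in front of $w(s)$ is at most 1.

**C. Dyadic blocks.** For the block $(2^{k-1},2^k]$ take
$$n=2^k,\qquad t=A\psi(u)+2\log k,\qquad\Omega=\sqrt t\,\omega/v(n).$$
By (M) and (2.9), $e|S_n^*|_t\le C(1+\Omega)\,a(n/2)$. We estimate $\Omega$ in three cases.

*Case 1: $\log k\ge\psi(u)$.* Here $t\le C\log k\le Cv^2(n)$. The terms of $\omega$ with $s\le4$ are bounded. The others are at most $C(t/n)^{1/4}t^C$, which is also bounded. So $\Omega\le C$.

*Case 2: $\log k<\psi(u)$ and $n\le\sqrt t$.* Here $t\asymp\psi(u)$ and $\sqrt t\le s\le t$. By (1.3) and $\beta\le2$, we have $\omega\le Cw(t)$. So $\Omega\le Cu/v(2^k)$.

*Case 3: $\log k<\psi(u)$ and $n>\sqrt t$.* Again $t\asymp\psi(u)$, and now $v(n)\ge cv(u^2)$.

- In (i), $w$ is eventually monotone, so $\omega\le C+w(t)$. Hence $\Omega\le C(\sqrt{\psi(u)}+u)/v(u^2)=o(u)$.
- In (ii), $w(s)=1/(\sqrt{\kappa_1}\,v(s^2))$ decreases to zero. Only blocks with $n\le2\varepsilon H$ are needed, and for them $t/n\ge\kappa_1/(2\varepsilon)$. Hence $\Omega\le Cu\,w(\kappa_1/(2\varepsilon))$, with $C$ independent of small $\varepsilon$.

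We can therefore fix $k_0\ge1$, and in (ii) also $\varepsilon$, so that $e|S_n^*|_t\le ua(n/2)$ for all relevant $k>k_0$ and all large $u$. By Markov's inequality, these blocks together contribute at most
$$\sum_{k>k_0}k^{-2}e^{-A\psi(u)}\le e^{-A\psi(u)}.$$

**D. The remaining indices.** Fix $2\le n\le2^{k_0}$ and a small $\eta>0$. If $\|S_n\|>ua(n)$, then $\sum_{i\le n}\min\{\|\xi_i\|/u,a(n)\}\ge a(n)$. Round each positive term strictly down to a multiple of $\eta/n$. This covers the event by finitely many events
$$\{\|\xi_i\|>y_iu\text{ whenever }y_i>0\},\qquad y_i\ge0,\quad\sum y_i\ge a(n)-\eta,$$
where the vectors $(y_i)$ do not depend on $u$. Each has probability at most $\exp(-(1+o(1))\psi(u)\sum y_i^\beta)$. Now
$$\sum y_i^\beta\ge\min(1,n^{1-\beta})(a(n)-\eta)^\beta,$$
and
$$\min(1,n^{1-\beta})\,a(n)^\beta=\min(n^{\beta/2},n^{1-\beta/2})\,v^\beta(n)\ge A.$$
Letting $\eta\to0$ proves the lemma. ∎

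**Step 6. Conclusion.** Lemma 2.2 gives (2.1), and Lemma 2.3 gives the lower bound in (2.2). For the upper bound, choose $0<\kappa_1<\kappa$ with $v^2(2)\kappa_1>\kappa'$. Split the indices into $n=1$, $2\le n\le\varepsilon H$ and $n>\varepsilon H$, and apply Lemmas 2.5(ii) and 2.4.

If $\kappa\ge1/(2\tau^2)$, we may take $\kappa'>1/(2\tau^2)$. The last term of (2.2) is then $o(e^{-R})$. If $T/H\to\kappa<\infty$, we may take $\kappa'>\kappa$, and that term is $o(e^{-T})$. This proves (2.3) and (2.4).

Theorem 2.2(i) follows at once from Lemma 2.5(i). For (ii), apply (i) to $(1-\eta)\psi$, with $\eta>0$ and $\rho<v^\beta(2)$ chosen so that $\rho(1-\eta)>1$. ∎

**Examples 2.1.** Take $B=L_p$, $2\le p<\infty$, and $T(u)\ge u^\beta$, as in (1.2). If $\beta\le2$, then already for the smallest norming,
$$Q_{1/2}(u)\le(1+o(1))\,e^{-u^\beta}.$$
If $\beta>2$, or if $\xi$ is bounded, then (2.4) holds, and
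$$-\log Q_{1/2}(u)=\frac{u^2}{2\tau^2}\big(\log\log u+\log2+o(1)\big).\tag{2.10}$$
The constant is $\tau$, although the classical LIL is governed by $\sigma$. For real $\xi$ with $\mathbf E\xi^3\ne0$, Taylor's formula shows that $\tau>\sigma$.

## 3. Explicit bounds for the LIL in mixed Lebesgue–Riesz spaces

Let $L_{\vec p}=L_{p_l}(X_l;L_{p_{l-1}}(X_{l-1};\dots))$ be a separable mixed Lebesgue space. By van Neerven and Veraar [14, Proposition 2.2], if $E$ is 2-smooth with constant $D$ and $2\le p<\infty$, then $L_p(X;E)$ is 2-smooth with constant $\sqrt{p-2+D^2}$. So when all $p_k\in[2,\infty)$, Theorem 2.1 applies to $L_{\vec p}$, with
$$D^2=1+\sum_k(p_k-2).$$

For bounded summands, a fully explicit inequality attains both terms of (2.10).

**Theorem 3.1.** *Let $B$ be such a space, or any separable 2-smooth space with constant $D$. Suppose that $\|\xi\|\le b$. For every $u\ge4Db$, with $L=\log(u^2/b^2+e^e-1)$,*
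$$Q_{1/2}(u)\le90\,L\log L\,\Big(1+\frac{u^2\log L}{D^2b^2}\Big)^{D^2b^2/\tau^2}\exp\Big(-\frac{u^2\log L}{2\tau^2}\Big).$$

**Proof.** Hoeffding's lemma gives $\tau\le b$, so $d:=D^2b^2/\tau^2\ge1$. Put $g(z)=(1+2z/d)^de^{-z}$. Lemma 2.1, with $\zeta=\tau^2\lambda^2/2$ and $\lambda=x/(s\tau^2)$, yields
$$\mathbf P(S_n^*\ge x)\le g\big(x^2/(2s\tau^2)\big),\qquad n\le s.$$
Note that $(\log g)'\le-1/2$ on $[3d/2,\infty)$. Put
$$\alpha=\frac{u^2}{2\tau^2}\ge8d,\quad z=\alpha\log L,\quad s_k=\frac{u^2}{b^2}\Big(1+\frac1z\Big)^k,\quad L_k=\log(s_k+e^e-1).$$
Since $s_0\ge16>e^e-1$, we have $L_k\ge L+\frac k2\log(1+1/z)\ge L+k/(4z)$.

No crossing occurs at $n\le s_0$, because there $\|S_n\|\le nb\le u\sqrt n$. A crossing in $(s_k,s_{k+1}]$ has probability at most $g(z_k)$, where $z_k=\alpha\log L_k/(1+1/z)$. We have
$$7d\le z-1\le z_0\le z,\qquad z_k-z_0\ge\frac\alpha2\log\frac{L_k}L.$$
Therefore
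$$Q_{1/2}(u)\le e\,g(z)\sum_{k\ge0}\Big(1+\frac k{4zL}\Big)^{-\alpha/4}\le e\,g(z)\Big(1+\frac{4zL}{\alpha/4-1}\Big)\le33e\,g(z)\,L\log L.$$
Since $33e<90$, the theorem follows. ∎

**Remark 3.1.** If some $p_k<2$, one can use Theorem 2.2 and Theorem 4.1 below. Condition (M) holds whenever the function $(\mathbf E|\xi(x)|^q)^{1/q}$ belongs to $L_{\vec p}$ for $q=\max(2,p_1,\dots,p_l)$. This follows from Minkowski's integral inequality and Rosenthal's inequality, as in [1, Theorem 3.2].

## 4. The LIL in continuous-Lebesgue and general Banach spaces

The continuous-Lebesgue space $C(\mathcal T,L_p)$, with $\mathcal T$ compact metric, is in general not 2-smooth. The exponent $R(u)$ remains correct there, with a larger remainder. The necessary condition (M) takes the place of the entropy assumptions of [1].

**Theorem 4.1.** *Let $B$ be any separable Banach space. Assume (V), (M) and $\kappa>0$. Put $\Delta(u)=u\,e^{C\sqrt{\log u}}=u^{1+o(1)}$, with $C$ large enough. Then Theorem 2.1 holds with $u^C$ replaced by $e^{\Delta(u)}$, and with $O(\log u)$ in (2.3) replaced by $O(\Delta(u))$. In particular, (2.10) holds for $v=v_{1/2}$ whenever $\kappa>1/(2\tau^2)$.*

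We first need a substitute for Lemma 2.1.

**Lemma 4.1.** *Under these assumptions, for every $\Lambda$ there is $C$ such that, for $0<\lambda\le\Lambda$ and all $n$,*
$$\log\mathbf Ee^{\lambda\|S_n\|}\le n\phi(\lambda)+C\lambda\,a(n)\,e^{\lambda\sqrt{\log n}}.$$

**Proof.** We use $F_j$ and $Z_i$ from Step 5. Fix $z\in B$ and $0\le j<n$. The convex 1-Lipschitz function $F_j$ has a subgradient $f$ at $z$, and $\|f\|\le1$. Put
$$r=F_j(z+\xi)-F_j(z)-f(\xi).$$
Then $0\le r\le2\|\xi\|$ and $f(\xi)+r\le\|\xi\|$.

By exchangeability, $\mathbf E(S_j\mid S_{j+1})=\frac j{j+1}S_{j+1}$. Jensen's inequality gives $F_j(z)\ge F_{j+1}(z)-m_{j+1}/(j+1)$. Hence
$$0\le\mathbf Er=F_{j+1}(z)-F_j(z)\le\frac{m_{j+1}}{j+1}.$$

Given $S_{i-1}=z$, and with $j=n-i$, the increment $Z_i-Z_{i-1}$ is distributed as $F_j(z+\xi)-F_{j+1}(z)\le f(\xi)+r$. Also
$$e^{\lambda(f(\xi)+r)}\le e^{\lambda f(\xi)}+\lambda re^{\lambda\|\xi\|}.$$
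Split the last term according to whether $\|\xi\|\le\sqrt{\log n}$. On the complementary event use $1\le e^{\|\xi\|^2}/n$. This gives
$$\mathbf E\big(e^{\lambda(Z_i-Z_{i-1})}\mid\xi_1,\dots,\xi_{i-1}\big)\le\exp\Big(\phi(\lambda)+\lambda e^{\lambda\sqrt{\log n}}\frac{m_{j+1}}{j+1}+\frac{C\lambda}n\Big).$$
Multiply these bounds, and note that $Z_0+\sum_{j\le n}m_j/j\le Ca(n)$ by (M). ∎

**Proof of Theorem 4.1.** Apart from providing (M), smoothness was used only in part B of Lemma 2.4. In the notation of that part, Doob's inequality and Lemma 4.1 give
$$\log P_k\le-\lambda_kx_k+n_k\phi(\lambda_k)+C\lambda_ka(n_k)e^{\lambda_k\sqrt{\log n_k}}.$$
Here $\lambda_ka(n_k)\le C\lambda_kx_k/u\le CHy_k/u$.

Moreover $\lambda_k\sqrt{\log n_k}\le C\sqrt{\log u}$. For $s_k\le u^3$ this follows from $\lambda_k\le\Lambda_\varepsilon$. For $s_k>u^3$ it follows from $\lambda_k\le Cs_k^{-1/6}v(s_k)$.

Since $H/u\le u\log^Cu$, inequality (2.7) holds with $\Delta=ue^{C\sqrt{\log u}}=o(H)$. The rest of the proof is unchanged. ∎

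We can now answer the question raised by (1.1).

**Corollary 4.1.** *Let $B$ be any separable Banach space.*

*(i) Under (V), (M) and $\kappa>0$,*
$$\liminf_{u\to\infty}\frac{-\log Q(u)}{H(u)}=\min\Big\{\kappa,\frac1{2\tau^2}\Big\},$$
*and $-\log Q\sim H/(2\tau^2)$ if and only if $\kappa\ge1/(2\tau^2)$.*

*(ii) Let $v=v_r$, $r\ge1/2$, and fix $\beta_1>0$ and $\beta_2$. The bound (1.1) holds for some $C>0$ and all large $u$ if and only if all of the following hold:*

- *condition (M) is satisfied;*
- *$T(u)\ge cu^{\beta_1}\log^{\beta_2}u$ eventually, for some $c>0$;*
- *either $\beta_1<2$, or $\beta_1=2$ and $\beta_2\le0$.*

**Proof.** Part (i) follows from (2.1) and the version of (2.2) in Theorem 4.1.

In (ii), the first two conditions are necessary by Section 1. If the third fails, the gauge in (1.1) divided by $H$ tends to infinity. Then $\kappa=\infty$, and (1.1) contradicts (i). If all three hold, this gauge is $o(H)$, and Theorem 2.2 gives (1.1). ∎

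## 5. Concluding remarks

**A. A power of $u$ is needed in (2.4).** Let $\xi$ be uniform on the unit sphere of Euclidean $\mathbb R^N$, $N\ge2$. We show that
$$Q(u)\ge u^{N-1}e^{-R(u)}.$$

A coordinate of $\xi$ has density proportional to $(1-t^2)^{(N-3)/2}$. So $\Psi=e^\phi$ is increasing, and
$$\Psi(z)\le e^z\min\{1,Cz^{-(N-1)/2}\}.$$
Choose $\lambda\le\Lambda$ with $G:=G_u(\lambda)\le R(u)+1$. Averaging the exponential martingales over all directions gives the martingale
$$M_n=\Psi(\lambda\|S_n\|)\,e^{-n\phi(\lambda)}.$$
It starts from 1, satisfies $M_{n+1}\le e^\Lambda M_n$, and tends to zero by the law of large numbers. Optional stopping gives $\mathbf P(\sup_nM_n>K)\ge e^{-\Lambda}/K$ for $K\ge1$.

Suppose that $\|S_n\|\le ua(n)$. If $\lambda ua(n)\le G/2$, then $M_n\le e^{G/2}$. Otherwise $M_n\le CG^{-(N-1)/2}e^G$. Taking $K$ to be the larger of these bounds gives $Q(u)\ge cR(u)^{(N-1)/2}e^{-R(u)}$. The claim follows because $R(u)/u^2\to\infty$.

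**B. The power 1 in the remainder $u^{1+o(1)}$ of Theorem 4.1 is optimal.** Let $\mathcal T=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers, and let $B=C(\mathcal T)$. With independent random signs $\epsilon_j$, put
$$\sigma_j^2=\frac1{4\log(j+2)},\qquad\xi(j)=(1-2\sigma_j^2)\epsilon_0+\sigma_j\epsilon_j,\qquad\xi(\infty)=\epsilon_0.$$
We show that this bounded vector satisfies (M), and that
$$Q(u)\ge\exp(-R(u)+cu).\tag{5.1}$$

Let $\epsilon_{ij}$ be the signs of $\xi_i$. Hoeffding's inequality gives
$$\mathbf P\Big(\sigma_j\Big|\sum_{i\le n}\epsilon_{ij}\Big|>t\sqrt n\Big)\le2(j+2)^{-2t^2},$$
so $m_n=O(\sqrt n)$.

By Jensen's inequality and symmetry, $\phi(\lambda)=\sup_{j\in\mathcal T}\log\mathbf Ee^{\lambda\xi(j)}$. The function $q(\lambda)=2\lambda^{-2}\log\cosh\lambda$ decreases strictly from 1, and $q(1)>1/2$. Also
$$2\lambda^{-2}\log\mathbf Ee^{\lambda\xi(j)}\le(1-2\sigma_j^2)q(\lambda)+\sigma_j^2\le\max\{q(\lambda),1/2\}.$$
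Thus $\tau=1$ and $\phi=\log\cosh$ on $[0,1]$. By Lemma 2.2, we can choose $\lambda\le1$ with $G_u(\lambda)\le R(u)+1$.

Consider the event that, for every $n$, some $j\in(3^n,2\cdot3^n]$ has $\epsilon_{1j}=\dots=\epsilon_{nj}=1$. Its probability is at least $1-\sum_{n\ge1}e^{-(3/2)^n}>1/2$, and it is independent of the walk $S_n(\infty)$. On this event, for all $n$,
$$\|S_n\|\ge S_n(\infty)+n\sigma_j(1-2\sigma_j)\ge S_n(\infty)+c_0\sqrt n,$$
with an absolute constant $c_0>0$. So it suffices that $S_n(\infty)$ cross the lower boundary $ua(n)-c_0\sqrt n$.

Let $s\ge1$ maximize $\lambda(ua(s)-c_0\sqrt s)-s\phi(\lambda)$. The right derivative at $s$ is nonpositive, so
$$\frac{\lambda(u-c_0)}{2\sqrt s}\le\phi(\lambda)\le\frac{\lambda^2}2.$$
Hence $\lambda\sqrt s\ge u-c_0$, and the maximum is at most $R(u)+1-c_0(u-c_0)$. Repeat the proof of Lemma 2.3 with this level in place of $G^f$, taking for $f$ the evaluation at $\infty$. This proves (5.1).

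**C. Scope.** Theorems 2.1, 2.2 and 4.1 are asymptotic, and their constants depend on the law of $\xi$. Theorem 3.1 has explicit constants but requires bounded summands. Power tails and normings outside (V), which the series bound of [1] formally allows, are not treated here.

## References

1. E. Ostrovsky, L. Sirota, *Exact exponential tail estimations in the Law of Iterated Logarithm for Bochner's mixed Lebesgue spaces*, arXiv:1403.7884.
2. E. I. Ostrovskii, *Exponential estimate for the law of the iterated logarithm in Banach space*, Math. Notes 56 (1994), 1165–1171.
3. E. Ostrovsky, L. Sirota, *Exponential bounds in the Law of Iterated Logarithm for martingales*, arXiv:0801.2125.
4. J. Kuelbs, *Some exponential moments of sums of independent random variables*, Trans. Amer. Math. Soc. 240 (1978), 145–162.
5. M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
6. S. R. Howard, A. Ramdas, J. McAuliffe, J. Sekhon, *Time-uniform, nonparametric, nonasymptotic confidence sequences*, Ann. Statist. 49 (2021); arXiv:1810.08240.
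7. D. Martinez-Taboada, A. Ramdas, *Empirical Bernstein in smooth Banach spaces*, arXiv:2409.06060.
8. I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. 22 (1994), 1679–1706.
9. V. V. Yurinskii, *Exponential bounds for large deviations*, Theory Probab. Appl. 19 (1974).
10. A. Marchina, *About the rate function in concentration inequalities for suprema of bounded empirical processes*, Stochastic Process. Appl. 129 (2019).
11. Z. Kabluchko, Y. Wang, *Limiting distribution for the maximal standardized increment of a random walk*, Stochastic Process. Appl. 124 (2014).
12. R. Latała, *Estimation of moments of sums of independent real random variables*, Ann. Probab. 25 (1997), 1502–1513.
13. G. Lorden, *On excess over the boundary*, Ann. Math. Statist. 41 (1970), 520–527.
14. J. van Neerven, M. Veraar, *Maximal inequalities for stochastic convolutions and pathwise uniform convergence of time discretisation schemes*, arXiv:2006.06964.
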